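# The Sample Complexity of Recovering Full-Consideration Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aguiar, Boccardi, Kashaev and Kim (2023) show that menu variation identifies what a heterogeneous population would choose under full consideration. We ask how many subjects this takes. An analyst assigns menus, possibly adaptively, sees one choice per subject, and wants the full-consideration share of one alternative against $n$ rivals to within a small $\varepsilon$. Preferences over the alternatives are unrestricted and independent of consideration, and the default is dominated. If alternatives are considered independently with a known probability $\gamma$, then order $\varepsilon^{-2\kappa}(\log\frac1\varepsilon)^{1-\kappa}$ subjects suffice for every $n$, where $\kappa=\pi/(2\arcsin\frac{\gamma}{2-\gamma})$. This order is necessary once $n\ge C\log^4\frac1\varepsilon$. If a known share $w>0$ of that population is made fully attentive, the order is $\varepsilon^{-2}$ for $w>\gamma/(1+\gamma)$, but $n^{2\sigma}\varepsilon^{-2}$, with an explicit $\sigma>0$, for $w<\gamma/(1+\gamma)$. Under logit attention with an unknown index in any fixed band around independence, the number is $\exp\Theta(\sqrt{n\log(1/\varepsilon)})$ for $\varepsilon\ge2^{-n}$.

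## 1. Introduction

A main reason to estimate a model of limited consideration is to learn what decision makers (DMs) would choose if they looked at everything. Aguiar, Boccardi, Kashaev and Kim (2023), henceforth ABKK, show that this can be done without restricting preference heterogeneity. They cover the independent consideration model of Manzini and Mariotti (2014) (MM), the logit attention model of Brady and Rehbeck (2016) (LA), and elimination by aspects (EBA; Tversky, 1972; Aguiar, 2017). Their Theorem 3 identifies the full-consideration choice rule whenever every menu is considered in its entirety with positive probability. In this sense preferences can be recovered as well as under full consideration.

That conclusion concerns population probabilities. The recovery formula divides by the probability of considering the whole menu, which is typically exponentially small. In an experiment with many alternatives, no subject may ever consider them all. Is the resulting loss of precision a defect of the formula, or is it unavoidable?

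We answer this question for the full-consideration share of one alternative against $n$ rivals, estimated to a small accuracy $\varepsilon$ from one choice per subject. The models in ABKK share an identification theorem, but they need very different samples.

(i) Under MM with known attention probabilities that are bounded below, the sample size need not grow with $n$ at all. For a common attention probability and $n\ge C\log^4(1/\varepsilon)$, we find it up to a constant factor. When each alternative is noticed two times out of three, it is of order $\varepsilon^{-6}/\log^2(1/\varepsilon)$.

(ii) A fully attentive minority can make the problem harder. Suppose a known share $w$ of DMs considers everything and the rest notice each alternative with probability one half. This is an EBA rule. The sample size is of order $\varepsilon^{-2}$ if $w>1/3$, of order $n^2\varepsilon^{-2}$ if $w=1/5$, and of order $n^4\varepsilon^{-2}$ if $w=1/9$. At $w=0$ it is bounded in $n$.

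(iii) Under LA, the model that survives ABKK's experiment, an unknown attention-index raises the sample size to $\exp\Theta(\sqrt{n\log(1/\varepsilon)})$ for $\varepsilon\ge 2^{-n}$. This holds even when the index is known to lie in an arbitrarily thin band around MM.

The lower bounds apply to every estimator and every adaptive assignment of menus. The upper bounds come with designs that attain them.

Work on separating preferences from consideration has focused on identification, testing and estimation with a fixed set of alternatives. See Dardanoni et al. (2020), Abaluck and Adams-Prassl (2021), Gibbard (2021), Kashaev and Aguiar (2022), and Cattaneo et al. (2021). We are not aware of earlier minimax rates for ABKK's full-consideration rule.

Methodologically, the closest work is on lossy population recovery (Moitra and Saks, 2013; De, O'Donnell and Servedio, 2017; Polyanskiy, Suresh and Wu, 2017). We take from it the use of generating functions and the pairing of linear estimators with two-point lower bounds, which goes back to Donoho and Liu (1991). In our terms, that literature observes every superior rival that a DM notices. Polyanskiy, Suresh and Wu obtain the order $\varepsilon^{-2\max\{1,(1-\gamma)/\gamma\}}$ up to logarithms. A choice reveals much less, and our exponent is strictly larger for every $\gamma\in(0,1)$.

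The arcsine in that exponent is a harmonic measure. After a conformal change of variable, it is the one that Brown and Grabovsky (2024) find for extrapolating completely monotone functions. The logarithmic factor and the treatment of finitely many alternatives need separate arguments.

Finally, Chierichetti et al. (2024) use polynomial approximation to show that exact choice probabilities on menus of size about $\sqrt n$ are necessary and sufficient to predict a random utility model. Our upper bound for LA combines their idea with ABKK's calibration. In our lower bound all menus are available, and the obstacle is that attention can conceal a difference in preferences.

### Outline

Section 2 sets out the model and the estimation problem. Section 3 states and discusses the results. Section 4 concludes. Proofs are in Appendix A.

## 2. Environment – Model

### 2.1. Preferences and Consideration

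The set of alternatives is $X=Y\cup\{a\}$, where $a$ is the alternative of interest and $Y$ contains $n\ge1$ rivals. A menu is a nonempty $A\subseteq X$. A default $o\notin X$ is chosen exactly when nothing is considered.

Preferences are linear orders on $X$ with an unknown and unrestricted distribution $\mu$. Let $q(b,D)$ be the probability that $b$ is the best element of $D$, with $q(b,D)=0$ for $b\notin D$. A consideration rule $m$ gives a distribution $m_A$ over the subsets of each menu $A$. As in ABKK, consideration is independent of preferences, so

$$p(b,A)=\sum_{D\subseteq A}m_A(D)\,q(b,D),\qquad p(o,A)=m_A(\emptyset).$$

We set $p(o,\emptyset)=1$ and $p(b,\emptyset)=0$.

**Definition 1 (Consideration rules).** An attention-index is a distribution $\eta$ on $2^X$. It generates the LA rule and the EBA rule

$$m_A(D)=\frac{\eta(D)}{\sum_{S\subseteq A}\eta(S)}\qquad\text{and}\qquad m_A(D)=\sum_{S:\,S\cap A=D}\eta(S),$$

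respectively. If $\eta$ includes each $b$ independently with probability $\gamma(b)\in(0,1)$, the two coincide and give an MM rule.[^1]

[^1]: Conversely, a consideration rule that is both LA and EBA is MM (Kovach and Suleymanov, 2023).

We write $m^\gamma$ for the MM rule with $\gamma(b)=\gamma$ for all $b$. We write $m^{w,\gamma}$ for the rule in which a DM considers the whole menu with probability $w$ and otherwise follows $m^\gamma$. It is an EBA rule, since EBA rules are closed under mixtures.

### 2.2. Experiments

Let $K$ be the number of rivals that a DM ranks above $a$. The target is the full-consideration share

$$\theta=q(a,X)=\mathbb P(K=0).$$

The analyst meets $N$ independent subjects in turn. She offers each one a menu, which may be random and may depend on earlier observations, and records the choice.

**Definition 2 (Sample complexity).** For a set $\mathcal M$ of consideration rules, $N(\varepsilon;\mathcal M)$ is the least $N$ for which some design and estimator satisfy $\mathbb P(|\hat\theta-\theta|>\varepsilon)\le1/4$ for every $\mu$ and every $m\in\mathcal M$.

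The case $\mathcal M=\{m\}$ is that of a known rule. Under full consideration the sample complexity is of order $\varepsilon^{-2}$.

**Example 1 (Calibration).** Suppose $m^\gamma$ is known. ABKK's calibrated full-consideration rule reduces to

$$\theta=\frac1\gamma\sum_{B\subseteq Y}\gamma^{-|B|}(1-1/\gamma)^{n-|B|}\,p(a,B\cup\{a\}).$$

The absolute values of the weights add up to $\gamma^{-1}((2-\gamma)/\gamma)^n$. Replace the probabilities by frequencies, and suppose everyone ranks $a$ first. By the Cauchy–Schwarz inequality, any fixed allocation of $N$ subjects to menus gives a variance of at least

$$\frac{1-\gamma}{\gamma N}\Big(\frac{2-\gamma}{\gamma}\Big)^{2n}.$$

ABKK have five lotteries and 4099 choices per frame. At that size, with $\gamma=1/2$, the standard deviation exceeds $1.26$.[^2]

[^2]: ABKK's implementation constrains the estimate to be a probability, and their goal is testing. The example concerns the unconstrained formula, not their test.

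## 3. Sample Complexity of the Attention-Index Models

In each theorem, $c$, $C$ and $\varepsilon_0$ are positive constants that depend only on the attention parameters fixed in its first sentence. They do not depend on $n$ or $\varepsilon$.

### 3.1. Independent Consideration

Our first result shows that the exponential growth in Example 1 can be removed entirely.

**Theorem 1.** *Fix $\gamma\in(0,1)$. Let*

$$\kappa=\frac{\pi}{2\arcsin\frac{\gamma}{2-\gamma}},\qquad T(\varepsilon)=\varepsilon^{-2\kappa}\Big(\log\frac1\varepsilon\Big)^{1-\kappa},$$

*and let $\mathcal M^{\rm MM}_\gamma$ be the set of MM rules with $\gamma(b)\ge\gamma$ for all $b$. For $0<\varepsilon\le\varepsilon_0$:*

*(i) $N(\varepsilon;\{m\})\le C\,T(\varepsilon)$ for every $n$ and every $m\in\mathcal M^{\rm MM}_\gamma$;*

*(ii) $N(\varepsilon;\{m^\gamma\})\ge c\,T(\varepsilon)$ if $n\ge C\log^4(1/\varepsilon)$;*

*(iii) $N(\varepsilon;\mathcal M^{\rm MM}_\gamma)\le C\,[\,T(\varepsilon)+n\log(n+1)\,\varepsilon^{-2}\,]$ for every $n$.*

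Part (iii) covers unknown, alternative-specific attention probabilities. The exponent $2\kappa$ exceeds the parametric value $2$ for every $\gamma<1$:

| $\gamma$ | $1/4$ | $1/2$ | $2/3$ | $0.9$ | $0.99$ |
|---|---|---|---|---|---|
| $2\kappa$ | 21.9 | 9.24 | 6 | 3.28 | 2.29 |

To see the idea, offer $a$ together with each rival $b$ independently with probability $(1-z)/\gamma(b)$. Then $a$ is chosen with probability $\gamma(a)\,\mathbb E z^K$. Menu variation therefore traces the generating function of $K$ on $[1-\gamma,1]$, while $\theta$ is its value at zero. The optimal design extrapolates from the zeros of a Chebyshev-type function. It accepts a small bias in return for a variance that does not depend on $n$.

### 3.2. A Fully Attentive Share

Under $m^{w,\gamma}$, every menu is fully considered with probability at least $w$. ABKK's identification condition thus holds with a margin that does not shrink with $n$. This is not enough for precise estimation.

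**Theorem 2.** *Fix $w,\gamma\in(0,1)$ with $w\ne\gamma/(1+\gamma)$. Let*

$$\sigma=\frac{\log\big((1-w)\gamma/w\big)}{\log(1/\gamma)},$$

*so that $\sigma>0$ exactly when $w<\gamma/(1+\gamma)$. For every $n\ge1$ and $0<\varepsilon\le\varepsilon_0$,*

$$c\,\frac{n^{2\max\{\sigma,0\}}}{\varepsilon^2}\le N(\varepsilon;\{m^{w,\gamma}\})\le C\,\frac{n^{2\max\{\sigma,0\}}}{\varepsilon^2}.$$

The threshold has a simple reading. Among DMs who notice a given alternative, a mass $w$ is fully attentive and a mass $(1-w)\gamma$ is not. If the first group is the majority, recovery is as good as under full consideration, up to a constant. If it is the minority, there is a change in preferences whose effects on the two groups cancel on every menu, up to an error of order $n^{-\sigma}$. The analyst cannot tell the groups apart, so she can hardly see the change.

By Theorem 1, the sample complexity is bounded in $n$ when $w=0$. Making a small share of DMs fully attentive thus makes it unbounded in $n$, at any sufficiently fine accuracy.[^3]

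[^3]: This is consistent with continuity in $w$, because $\varepsilon_0$ depends on $w$.

### 3.3. Logit Attention

We now allow dependence in consideration, while keeping attention away from zero and one. For $0<\gamma_1<\gamma_2<1$, let $\mathcal M^{\rm LA}_{\gamma_1,\gamma_2}$ be the set of LA rules whose index is positive and satisfies

$$\gamma_1\le\frac{\eta(D\cup\{b\})}{\eta(D)+\eta(D\cup\{b\})}\le\gamma_2\qquad\text{for all }D\subseteq X,\ b\in X\setminus D.\tag{1}$$

The ratio is the probability of considering $b$, given what else is considered. Under MM it does not depend on $D$. Let $\mathcal M^{\rm EBA}_{\gamma_1}$ be the set of EBA rules whose index is positive and satisfies the left inequality in (1).

**Theorem 3.** *Fix $0<\gamma_1<\gamma_2<1$. For $2^{-n}\le\varepsilon\le\varepsilon_0$,*

$$c\sqrt{n\log(1/\varepsilon)}\le\log N(\varepsilon;\mathcal M^{\rm LA}_{\gamma_1,\gamma_2})\le C\sqrt{n\log(1/\varepsilon)}.$$

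*The upper bound also holds for $\mathcal M^{\rm EBA}_{\gamma_1}$.*

For the lower bound we construct an MM population and an LA population with different values of $\theta$. Their choice probabilities are identical on every menu that contains $a$, and on every small menu. They differ only through the frequency of the default on large menus that exclude $a$, where the default is almost never chosen.

### 3.4. Discussion

Theorems 1(iii) and 3 both treat the consideration rule as unknown, so they can be compared directly. Independence gives a sample size that is polynomial in $n$ and $1/\varepsilon$. An arbitrarily thin band of logit departures from independence does not. Both models are point identified, so an identification analysis cannot reveal this difference.

EBA admits no polynomial guarantee either. Every $m^{w,\gamma}$ belongs to $\mathcal M^{\rm EBA}_\gamma$, and $\sigma\to\infty$ as $w\to0$. Hence no single polynomial in $n$ and $1/\varepsilon$ bounds $N(\varepsilon;\{m\})$ over all $m\in\mathcal M^{\rm EBA}_\gamma$, even though the rule is known.

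Several cases remain open. We do not determine the worst-case order over $\mathcal M^{\rm EBA}_\gamma$, the order at the threshold in Theorem 2, or the order for a general known LA index. We have not optimized the condition on $n$ in Theorem 1(ii). All bounds are worst-case over preferences and concern one choice per subject in a single frame.

## 4. Conclusion

The full-consideration rule is identified under each of ABKK's attention-index models, but the cost of estimating it depends sharply on the model. With known, independent attention probabilities that are bounded below, it can be estimated at a cost that does not depend on the number of alternatives. A fully attentive share restores the parametric rate uniformly in that number only if the share is large enough. With an unknown logit index, the required sample grows exponentially in the square root of the number of alternatives.

## A. Proofs

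Constants $c,C$ may change from line to line. We write $Ba$ for $B\cup\{a\}$, and $\Delta$ for the forward difference operator.

### A.1. Preliminary Lemmas

**Lemma 1.** *Fix $m$. Suppose real weights $\nu_A$ satisfy $\sum_A|\nu_A|\le V$ and $|\sum_A\nu_Ap(a,A)-\theta|\le\varepsilon/2$ for every $\mu$. Then $N(\varepsilon;\{m\})\le\lceil16V^2/\varepsilon^2\rceil$.*

*Proof.* Offer $A$ with probability $|\nu_A|/\|\nu\|_1$, and average $\|\nu\|_1\operatorname{sign}(\nu_A)\mathbf 1\{a\text{ is chosen}\}$ over subjects. The mean is $\sum_A\nu_Ap(a,A)$ and the variance is at most $V^2/N$. Apply Chebyshev's inequality. ∎

For $f\in\mathbb C^{n+1}$ and $0\le i,j\le n$, define

$$Q_i(f)=\sum_{k=0}^nf_k\frac{\binom{n-k}{i}}{\binom ni}=\sum_{k=0}^nf_k\frac{\binom{n-i}{k}}{\binom nk},\qquad\varphi_j(f,x)=\mathbb E\,Q_{\mathrm{Bin}(j,x)}(f).$$

If $f$ is the distribution of $K$, then $Q_i(f)$ is the average of $q(a,Da)$ over all $D\subseteq Y$ of size $i$.

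All our lower bounds use the following pair of populations. Let $f$ be real with $\|f\|_1\le1$, and let $f^\pm$ be its positive and negative parts. Under $\mu^\pm$, the rivals are ranked uniformly at random. Independently, $a$ is inserted so that $K$ has distribution

$$\tfrac14\delta_0+\tfrac12f^\pm+\big(\tfrac34-\tfrac12\|f^\pm\|_1\big)\delta_n,$$

where $\delta_k$ is the unit mass at $k$. Both $K=0$ and $K=n$ have probability at least $1/4$. Write $Q_i^\pm$ for the value of $q(a,Da)$ when $|D|=i$. Since $Q_i(\delta_n)=0$ for $i\ge1$,

$$\theta^+-\theta^-=\tfrac12f_0,\qquad Q_0^\pm=1,\qquad Q_i^\pm\ge\tfrac14,\qquad Q_i^+-Q_i^-=\tfrac12Q_i(f)\quad(i\ge1).\tag{2}$$

If $f_0>4\varepsilon$, an estimator as in Definition 2 distinguishes the two populations with error probabilities at most $1/4$. The two laws of the whole experiment must then be at total variation distance at least $1/2$.

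**Lemma 2.** *Let $w\in[0,1)$. Suppose $f$ is real, $\|f\|_1\le1$, $f_0>4\varepsilon$, and*

$$|w\,\varphi_j(f,1)+(1-w)\gamma\,\varphi_j(f,\gamma)|\le\delta\qquad(0\le j\le n).$$

*Then $N(\varepsilon;\{m^{w,\gamma}\})\ge\gamma/(16\delta^2)$.*

*Proof.* The populations $\mu^\pm$ behave identically on $\{a\}$ and on menus that exclude $a$. Consider a menu $Ba$ with $|B|=j\ge1$. The default probabilities agree, and in each population all rivals in $B$ are equally likely to be chosen. By (2), the probabilities of choosing $a$ differ by

$$\tfrac12\big[w\varphi_j(f,1)+(1-w)\gamma\varphi_j(f,\gamma)-(1-w)\gamma(1-\gamma)^jQ_0(f)\big].$$

The hypothesis at $j=0$ gives $(1-w)\gamma|Q_0(f)|\le\delta$. So the difference is at most $\delta$ in absolute value.

The events "$a$ is chosen" and "a rival is chosen" each have probability at least $\gamma/4$. The Kullback–Leibler divergence on any menu is at most the $\chi^2$ divergence, and hence at most $8\delta^2/\gamma$. By the chain rule, the divergence of any adaptive experiment is at most $8N\delta^2/\gamma$. By Pinsker's inequality it must be at least $1/2$. ∎

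### A.2. Proof of Theorem 1

Put $h=\gamma/(2-\gamma)$, $\alpha=\arcsin h$ and $\beta=\pi/2-\alpha$, so that $2\kappa=\pi/\alpha$. Let $\lambda\ge2$ and $\Lambda=\cosh(\lambda\pi/2)$.

For $|z|\le1$ with $z\ne1$, the number $h(1+z)/(1-z)$ has nonnegative real part. It therefore equals $\cosh\tau$ for some $\tau$ with $|\operatorname{Im}\tau|\le\pi/2$, which is unique up to sign. Define

$$F(z)=\cos\lambda\tau.$$

Because the cosine is even, $F$ is holomorphic near every point of the closed disc other than $1$. It is real on $(-1,1)$. The inverse map $z(\tau)=(\cosh\tau-h)/(\cosh\tau+h)$ sends $[0,\infty)$ onto $[1-\gamma,1)$, and it sends $i\beta$ to $0$. Thus

$$F(0)=\cosh\lambda\beta,\qquad|F|\le\Lambda\text{ on the disc},\qquad|F|\le1\text{ on }[1-\gamma,1).\tag{3}$$

At $z=e^{iy}$ with $0<y<2\pi$, we have $\tau=\psi(y)+i\pi/2$, where $\psi(y)=\operatorname{arsinh}(h\cot(y/2))$. Hence

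$$F(e^{iy})=\tfrac12e^{\lambda\pi/2}e^{-i\lambda\psi(y)}\big(1+e^{-\lambda\pi}e^{2i\lambda\psi(y)}\big).\tag{4}$$

With $\xi=\sin(y/2)$ and $W=h^2+(1-h^2)\xi^2\in[h^2,1]$, differentiation gives

$$\psi'(y)=-\frac{h}{2\xi\sqrt W},\qquad\psi''(y)=\frac h4\cos\frac y2\,\Big(\frac1{\xi^2W^{1/2}}+\frac{1-h^2}{W^{3/2}}\Big).\tag{5}$$

**Lemma 3.** *There are points $z_j\in[1-\gamma,1)$ and real weights $\nu_j$, $j\ge0$, such that*

$$\sum_j|\nu_j|\le Ce^{\lambda\beta},\qquad\sup_{k\ge0}\Big|\sum_j\nu_jz_j^k-\mathbf 1\{k=0\}\Big|\le C\lambda^{-1/2}e^{-\lambda\alpha}.$$

*Proof.* The zeros of $F$ in the disc are the points $z_j=z(\tau_j)$, where $\tau_j=(j+\frac12)\pi/\lambda$. They are simple, with $|F'(z_j)|=\lambda/z'(\tau_j)$. Set

$$\nu_j=-\frac{(1+z_j)F(0)}{z_jF'(z_j)}.$$

We have $z'(\tau)=2h\sinh\tau/(\cosh\tau+h)^2\le4e^{-\tau}$ and $\sum_je^{-\tau_j}\le\lambda/\pi$. Therefore $\sum_j|\nu_j|\le8F(0)/(\pi(1-\gamma))$, which is the first bound.

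Apply the residue theorem to $(1+z)z^{k-1}F(0)/F(z)$ on the unit disc. To handle the point $z=1$, cut it off along the image of the segment $\operatorname{Re}\tau=\ell\pi/\lambda$, $|\operatorname{Im}\tau|\le\pi/2$, with $\ell$ a large integer. On this arc $|F|=\cosh(\lambda\operatorname{Im}\tau)\ge1$, and the length of the arc tends to zero as $\ell\to\infty$. By (4), $1/F$ is bounded on the circle. In the limit,

$$\mathbf 1\{k=0\}-\sum_j\nu_jz_j^k=\frac{F(0)}{2\pi}\int_0^{2\pi}\frac{(1+e^{iy})e^{iky}}{F(e^{iy})}\,dy.$$

By (3) and (4), the absolute value of the right side is at most

$$Ce^{-\lambda\alpha}\Big(\Big|\int_0^{2\pi}(1+e^{iy})e^{i(ky+\lambda\psi(y))}dy\Big|+e^{-\lambda\pi}\Big).$$

The integrals over $(0,\pi)$ and $(\pi,2\pi)$ are complex conjugates, so it suffices to bound the first.

We use van der Corput's lemma (Stein, 1993, Chapter VIII): if a smooth real function $\Phi$ has $\Phi''\ge t>0$ on an interval, then the integral of $e^{i\Phi}$ over that interval is at most $8t^{-1/2}$ in absolute value. For $x<\pi$, (5) gives $\psi''\ge(h/4)\cos(x/2)$ on $(0,x)$. Hence, uniformly in $k$,

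$$J(x)=\int_0^xe^{i(ky+\lambda\psi(y))}dy\quad\text{satisfies}\quad|J(x)|\le16\big(\lambda h\cos(x/2)\big)^{-1/2}.$$

Now integrate by parts. The factor $1+e^{iy}$ vanishes at $\pi$, and $J(0)=0$. So the integral over $(0,\pi)$ is at most $\int_0^\pi|J(x)|dx\le C\lambda^{-1/2}$ in absolute value. ∎

**Part (i).** Choose $\lambda$ so that the second bound in Lemma 3 equals $\varepsilon/4$. For small $\varepsilon$ we have $\lambda\asymp\log(1/\varepsilon)$ and

$$e^{\lambda\alpha}\asymp\varepsilon^{-1}\lambda^{-1/2},\qquad\text{so}\qquad\lambda e^{\lambda\pi}=\lambda(e^{\lambda\alpha})^{2\kappa}\asymp T(\varepsilon).\tag{6}$$

Form a random menu from $a$ and from each rival $b$ independently with probability $(1-z_j)/\gamma(b)\le1$. Each rival is then both offered and considered with probability $1-z_j$. So $a$ is chosen with probability $\gamma(a)\mathbb Ez_j^K$.

Weight this random menu by $\nu_j/\gamma(a)$ and sum over $j$. By Lemma 3, the resulting weights satisfy Lemma 1 with $V\le Ce^{\lambda\beta}$. The number of subjects is at most

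$$Ce^{2\lambda\beta}\varepsilon^{-2}\asymp\lambda e^{\lambda\pi}\asymp T(\varepsilon).$$

**Part (iii).** First offer each singleton $\{b\}$, $b\in X$, to $C\varepsilon^{-2}\log(n+1)$ subjects. By Hoeffding's inequality, with probability at least $7/8$ every choice frequency $\hat\gamma(b)$ is within $\gamma\varepsilon/16$ of $\gamma(b)$. Put $\tilde\gamma(b)=\max\{\gamma,\hat\gamma(b)+\gamma\varepsilon/16\}$. On this event, $t_b=\gamma(b)/\tilde\gamma(b)$ lies in $[1-\varepsilon/8,1]$.

Run the design of part (i) with $\tilde\gamma(b)$ in place of $\gamma(b)$. At the node $z_j$, the probability of choosing $a$ is

$$\gamma(a)\,\mathbb E\prod_{b\text{ ranked above }a}\big(1-t_b(1-z_j)\big)=\gamma(a)\,\mathbb Ez_j^{K'}.$$

Here $K'$ counts the rivals ranked above $a$ after each is retained independently with probability $t_b$. Clearly $0\le\mathbb P(K'=0)-\theta\le\varepsilon/8$.

The estimator has conditional mean $t_a\sum_j\nu_j\mathbb Ez_j^{K'}$. By Lemma 3, this is within $\varepsilon/4+\varepsilon/8+\varepsilon/8$ of $\theta$. With $CT(\varepsilon)$ further subjects, the sampling error exceeds $\varepsilon/2$ with probability at most $1/8$.

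**Part (ii).** We construct a vector $f$ for Lemma 2 in three steps. Take $\lambda$ large.

*Step 1: a series with controlled coefficients.* Let $r=1-1/\lambda$, and define $\gamma'$ by $1-\gamma'=r(1-\gamma)$. Let $\tilde F$ and $\beta'$ be $F$ and $\beta$ with $\gamma'$ in place of $\gamma$. Since $\gamma'-\gamma\le1/\lambda$, we have $\beta'\ge\beta-C/\lambda$. Write

$$(1-z)\tilde F(z)=\sum_{k\ge0}g_kz^k.$$

The coefficients are real. The function is continuous on the closed disc and bounded by $2\Lambda$.

On the circle, $|1-e^{iy}|\,|\psi'(y)|\le1$ by (5), and $|\sin\lambda\tau|\le\Lambda$. So the boundary function is Lipschitz in $y$ with constant $(1+\lambda)\Lambda\le2\lambda\Lambda$. Parseval's identity gives $\sum_k(1+k^2/\lambda^2)g_k^2\le8\Lambda^2$. By the Cauchy–Schwarz inequality,

$$\sum_k|g_k|\le\sqrt{8(1+\pi\lambda/2)}\,\Lambda\le L,\qquad\text{where }L=5\sqrt\lambda\,\Lambda.$$

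*Step 2: truncation.* Let $d=\lceil2\lambda^2\rceil$ and suppose $n\ge40d^2$. Put $f_k=g_kr^k/L$ for $k\le d$, and $f_k=0$ otherwise. Then

$$\|f\|_1\le1,\qquad f_0=\frac{\cosh\lambda\beta'}{L}\ge c\lambda^{-1/2}e^{-\lambda\alpha}.\tag{7}$$

If $z\in[1-\gamma,1]$, then $rz\in[1-\gamma',1)$. So (3) gives, for large $\lambda$,

$$\Big|\sum_kf_kz^k\Big|\le\frac1L+r^d\le\frac1L+e^{-2\lambda}\le\frac2L.\tag{8}$$

*Step 3: from random menus to every menu.* The second formula for $Q_i(f)$ shows that it is a polynomial in $i$ of degree at most $d$. Hence $\varphi_j(f,\gamma)=P(j/n)$ for a polynomial $P$ of degree at most $d$. Let $M=\max_{[0,1]}|P|$.

If $Z\sim\mathrm{Bin}(n,t)$, then $\mathrm{Bin}(Z,\gamma)$ has the law $\mathrm{Bin}(n,\gamma t)$. Therefore

$$\mathbb EP(Z/n)=\sum_kf_k(1-\gamma t)^k,$$

which is at most $2/L$ in absolute value by (8).

The function $P(\sin^2y)$ is a trigonometric polynomial of degree at most $2d$. By Bernstein's inequality it is Lipschitz with constant $2dM$. Next, compare the angle and the chord between the unit vectors $(\sqrt x,\sqrt{1-x})$ and $(\sqrt t,\sqrt{1-t})$. For $0<t<1$ this gives

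$$|\arcsin\sqrt x-\arcsin\sqrt t|\le\frac\pi2\,\frac{|x-t|}{\sqrt{t(1-t)}}.$$

It follows that $\mathbb E|P(Z/n)-P(t)|\le\pi dM/\sqrt n\le M/2$. Thus $M\le2/L+M/2$, and so $|\varphi_j(f,\gamma)|\le4/L$ for every $j$.

Finally, choose $\lambda$ so that the lower bound in (7) equals $5\varepsilon$. Then (6) holds, and $n\ge40d^2$ follows from $n\ge C\log^4(1/\varepsilon)$. Lemma 2 with $w=0$ gives

$$N(\varepsilon;\{m^\gamma\})\ge\gamma L^2/256\ge c\lambda e^{\lambda\pi}\ge cT(\varepsilon).\qquad∎$$

### A.3. Proof of Theorem 2

Let $\rho=(1-w)\gamma/w=\gamma^{-\sigma}$.

**Upper bound.** Let $g(t)=\mathbb E(1-t)^K$, so that $\theta=g(1)$. Let $H(t)$ be the probability of choosing $a$ when the menu contains $a$ and contains each rival independently with probability $t$. It is a convex combination of the numbers $p(a,A)$, and

$$H(t)=w\,[\,g(t)+\rho\,g(\gamma t)\,].\tag{9}$$

Iterating (9) gives, for every $J\ge0$,

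$$\theta=\frac1w\sum_{j<J}(-\rho)^jH(\gamma^j)+(-\rho)^Jg(\gamma^J).\tag{10}$$

If $\rho<1$, let $J\to\infty$. Lemma 1 applies with $V=1/(w(1-\rho))$.

If $\rho>1$, take the least $J$ with $\gamma^J\le1/n$. Then $\rho^J\le\rho n^\sigma$. Let $\bar p_j$ be the average of $p(a,Ba)$ over $|B|=j$. We have

$$H(t)=\sum_{j=0}^n\binom njt^j(1-t)^{n-j}\bar p_j=\sum_{l=0}^n\binom nlt^l\Delta^l\bar p_0.$$

Comparing coefficients in (9),

$$g(t)=\sum_{l=0}^n\binom nl\frac{t^l\,\Delta^l\bar p_0}{w(1+\rho\gamma^l)}.$$

For $t\le1/n$, this is a combination of the $p(a,A)$ with total absolute weight at most $(1+2t)^n/w\le e^2/w$. Substituting into (10), Lemma 1 applies with $V\le Cn^\sigma$.

**Lower bound.** If $\rho<1$, apply Lemma 2 to $f=5\varepsilon\delta_0$ with $\delta=5\varepsilon$.

Suppose $\rho>1$. Define

$$s=\sigma+\frac{i\pi}{\log(1/\gamma)},\qquad v_k=(-1)^k\binom sk=\prod_{l=1}^k\Big(1-\frac{s+1}l\Big)\quad(0\le k\le n).$$

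The choice of $s$ ensures that $\gamma^{-s}=-\rho$. The Chu–Vandermonde identity gives, for $0\le k\le n$,

$$Q_k(v)={}_2F_1(k-n,-s;-n;1)=\prod_{l=k+1}^n\Big(1-\frac sl\Big).\tag{11}$$

For complex $z$ we have $|1-z/l|\le\exp(-\operatorname{Re}z/l+|z|^2/(2l^2))$. Hence $|v_k|\le Ck^{-1-\sigma}$ for $k\ge1$, and

$$\|v\|_1\le C,\qquad|Q_0(v)|\le Cn^{-\sigma},\tag{12}$$

uniformly in $n$.

By (11), $k\,(Q_k(v)-Q_{k-1}(v))=sQ_k(v)$ for $k\ge1$. Write $\varphi_j(x)=\varphi_j(v,x)$. Differentiating the binomial expectation,

$$x\varphi_j'(x)=\sum_{k=1}^j\binom jkx^k(1-x)^{j-k}\,k\big(Q_k(v)-Q_{k-1}(v)\big)=s\big[\varphi_j(x)-Q_0(v)(1-x)^j\big].$$

Equivalently, $(x^{-s}\varphi_j(x))'=-sQ_0(v)x^{-s-1}(1-x)^j$. Integrate from $\gamma$ to $1$ and use $\gamma^{-s}=-\rho$:

$$\varphi_j(1)+\rho\,\varphi_j(\gamma)=-s\,Q_0(v)\int_\gamma^1x^{-s-1}(1-x)^j\,dx.$$

By (12), the right side is at most $Cn^{-\sigma}$ in absolute value, uniformly in $j$.

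Take $f=5\varepsilon\operatorname{Re}v$. Then $f_0=5\varepsilon$, and $\|f\|_1\le1$ for $\varepsilon\le\varepsilon_0$. Lemma 2 applies with $\delta=C\varepsilon n^{-\sigma}$ and gives the result. ∎

### A.4. Proof of Theorem 3

Let $d_n(\epsilon)$ be the least degree of a real polynomial $P$ with $|P(k)-\mathbf 1\{k=0\}|\le\epsilon$ for $k=0,\dots,n$. We use the following theorem of Buhrman et al. (1999); see also de Wolf (2008, Theorem 1). With absolute constants,

$$d_n(\epsilon)\asymp\sqrt{n\log(1/\epsilon)}\qquad\text{for }2^{-n}\le\epsilon\le1/3.\tag{13}$$

**Lower bound.** Put $\gamma=(\gamma_1+\gamma_2)/2$. Let $\zeta\in(0,1)$ be a small constant, fixed below, and let $d=d_n(5\varepsilon/\zeta)$. For $\varepsilon_0$ small enough, (13) gives $d\ge c\sqrt{n\log(1/\varepsilon)}$.

By linear programming duality, there is a real $f$ with $\|f\|_1=\zeta$ and $f_0>5\varepsilon$ that is orthogonal to all polynomials of degree below $d$. The first formula for $Q_i$ shows that $Q_i(f)=0$ for $i<d$.

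Take the populations $\mu^\pm$ of Section A.1 and set

$$t_i=\gamma\,Q_i^-/Q_i^+.$$

By (2), $t_i=\gamma$ for $i<d$, and $|t_i/\gamma-1|\le2\zeta$ for all $i$.

Give $\mu^-$ the MM rule $m^\gamma$, with index $\eta^-$. Give $\mu^+$ the LA rule whose index is, for $D\subseteq Y$,

$$\eta^+(Da)=t_{|D|}\,\gamma^{|D|}(1-\gamma)^{n-|D|},\qquad\eta^+(D)=(1-t_{|D|})\,\gamma^{|D|}(1-\gamma)^{n-|D|}.$$

As $\zeta\to0$, the ratio $\eta^+/\eta^-$ tends to $1$ uniformly in $n$ and in the set. We can therefore fix $\zeta$, depending only on $\gamma_1$ and $\gamma_2$, so that $\eta^+$ is positive and satisfies (1).

We compare the two populations on each kind of menu. In every case, symmetry makes all offered rivals equally likely to be chosen.

*Menus $Ba$.* Under $\eta^+$, each rival in $B$ is considered independently with probability $\gamma$. Given that $I$ rivals are considered, $a$ is considered with probability $t_I$. Hence

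$$p^+(a,Ba)=\mathbb E[t_IQ_I^+]=\gamma\,\mathbb EQ_I^-=p^-(a,Ba).$$

Both default probabilities equal $(1-\gamma)^{|B|+1}$. The choice distributions coincide.

*Menus $B\subseteq Y$ with $|B|<d$.* The two indices agree on all subsets of $B$, so the choice distributions coincide.

*Menus $B\subseteq Y$ with $|B|\ge d$.* By (1), $\sum_{S\subseteq B}\eta^\pm(S)\ge\eta^\pm(\emptyset)(1-\gamma_1)^{-|B|}$. So both default probabilities are at most $(1-\gamma_1)^d$. The total variation distance obeys the same bound.

Coupling the two experiments subject by subject, their total variation distance is at most $N(1-\gamma_1)^d$. It must be at least $1/2$. Thus $N\ge\frac12(1-\gamma_1)^{-d}$. The factor $\frac12$ is absorbed in the constant when $\varepsilon_0$ is small.

**Upper bound.** Take $P$ of degree $d$, with $1\le d\le\min\{n,C\sqrt{n\log(1/\varepsilon)}\}$, that approximates $\mathbf 1\{k=0\}$ on $\{0,\dots,n\}$ to within $\varepsilon/2$. It exists by (13), or by exact interpolation if $\varepsilon/2<2^{-n}$.

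*Step 1: reduction to small sets.* Let $R(y)=P(n-y)$ and $\omega_i=\binom ni\Delta^iR(0)$. Let $\bar q_i$ be the average of $q(a,Da)$ over $D\subseteq Y$ with $|D|=i$. Newton's formula gives $P(k)=\sum_{i\le d}\omega_i\binom{n-k}i/\binom ni$. Taking expectations,

$$\Big|\theta-\sum_{i\le d}\omega_i\bar q_i\Big|\le\varepsilon/2.\tag{14}$$

We claim that $|\omega_i|\le2\cdot64^d$. Bounds of this kind are known (Sherstov, 2020), and the proof is short. We have $|R|\le2$ on $\{0,\dots,n\}$. Let $\ell=\lfloor n/d\rfloor\ge n/(2d)$. Newton interpolation at $0,\ell,\dots,d\ell$ gives, for complex $|y|\le2n$,

$$|R(y)|\le\sum_{i\le d}2^{i+1}\Big|\binom{y/\ell}i\Big|\le2^{d+1}\sum_{i\le d}\binom{4d+i-1}i=2^{d+1}\binom{5d}d\le2\cdot64^d.$$

By the mean value theorem, $\Delta^iR(0)=R^{(i)}(y)$ for some $y\in[0,n]$. Cauchy's estimate on a circle of radius $n$ bounds this by $2\cdot64^d\,i!/n^i$. The claim follows, and so $V=\sum_i|\omega_i|\le C^d$.

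*Step 2: calibration on small sets.* Let $A\ni a$ have at most $d+1$ elements. Under LA, Möbius inversion gives

$$q(a,A)=\frac{\sum_{B\subseteq A}(-1)^{|A\setminus B|}\,p(a,B)/p(o,B)}{\sum_{B\subseteq A}(-1)^{|A\setminus B|}/p(o,B)}.$$

By (1), the denominator equals $\eta(A)/\eta(\emptyset)\ge\gamma_1^{|A|}$, and $p(o,B)\ge(1-\gamma_2)^{|B|}$.

Under EBA, let $\mathbf S\sim\eta$, so that $p(a,B)=\mathbb E\,q(a,B\cap\mathbf S)$. The Möbius transform of $p(a,\cdot)$ at $D$ is then that of $q(a,\cdot)$ multiplied by $\mathbb P(D\subseteq\mathbf S)$. Hence

$$q(a,A)=\sum_{D\subseteq A}\frac{\sum_{B\subseteq D}(-1)^{|D\setminus B|}p(a,B)}{\sum_{B\subseteq D}(-1)^{|B|}p(o,B)}.$$

Each denominator equals $\mathbb P(D\subseteq\mathbf S)$. The left inequality in (1) makes it at least $\gamma_1^{|D|}$.

Each formula has at most $C^d$ terms, and all denominators are at least $C^{-d}$. So, for a larger constant $C$, errors of at most $\varepsilon C^{-d}$ in the choice probabilities on subsets of $A$ produce an error of at most $\varepsilon/(4V)$ in $q(a,A)$.

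*Step 3: sampling.* Draw $M=\lceil128V^2/\varepsilon^2\rceil$ independent pairs $(i,D)$. The size $i$ has probability $|\omega_i|/V$, and $D$ is a uniform subset of $Y$ of that size. By Chebyshev's inequality, with probability at least $7/8$ the average of $V\operatorname{sign}(\omega_i)\,q(a,Da)$ is within $\varepsilon/4$ of $\sum_i\omega_i\bar q_i$.

For each draw, offer every nonempty subset of $Da$ to $C^d\varepsilon^{-2}\log(2^{d+1}M)$ subjects. By Hoeffding's inequality and Step 2, with probability at least $7/8$ every $q(a,Da)$ is estimated to within $\varepsilon/(4V)$. Together with (14), the total error is at most $\varepsilon$ with probability at least $3/4$.

The experiment uses at most $C^d\varepsilon^{-5}$ subjects. Since $\varepsilon\ge2^{-n}$, we have $\log(1/\varepsilon)\le\sqrt{n\log(1/\varepsilon)}$, and the upper bound follows. ∎
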